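# The Price of Not Rewarding Noise: Incentives in A/B Testing When Ambition Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior-mean scoring aligns a product team with its firm when the firm knows the distribution of the team's true impacts. We study the case in which the team chooses that distribution privately and its credit cannot fall below a floor. A prior that the team takes as given then restores the reward to noise. We show that every aligned mechanism reduces to one prior-free mechanism, a running credit account, and we find the exact asymptotic cost of using it. With a fixed floor and $N$ tests of standard error $\tau$, the worst-case loss over all impact distributions is $(1.194\ldots+o(1))\,\tau\sqrt{N\log N}$. No mechanism that avoids rewarding noise can lower the constant below one. When a growing number of tests share fixed traffic and impacts are fat-tailed, we find the limiting share of first-best value that survives. It exceeds 57 percent and jumps at tail index two.

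## 1 Introduction

A firm that credits teams with the measured impact of their launches pays for luck as well as for good ideas. Kessler (2026) shows that this pushes teams toward many imprecise tests of modest ideas, and that ambition disappears as testing becomes cheap. The same paper shows that crediting each launch with its posterior mean removes the reward to noise.

That remedy assumes that impacts are normal and that the experience owner sees their variance after the team has chosen it. In practice, priors are estimated from past tests, often pooled across teams. We show that a team facing such a prior again abandons ambition as testing becomes cheap.

In this paper, we ask whether an owner who knows nothing about the distribution of impacts can avoid rewarding noise, and at what cost. Credit must sometimes be negative, since a team testing worthless features must earn nothing on average. Firms cannot impose unlimited penalties, so we require total credit to stay above a floor.

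We obtain three main results. First, all aligned mechanisms reduce to a *credit account*, in which the team may use any launch rule whose possible penalties its balance can cover. Second, we bound the value lost under the account for every collection of impact distributions with finite means, and we show that the leading constant is exact. Third, we determine what survives when testing becomes free, with both normal and fat-tailed impacts. The owner thus needs no prior to align incentives. The cost is that a team must establish a record before it can launch freely on weak evidence.

Our work belongs to the literature on incentives in experimentation. Soumalias, Mudd and Zaidi (2026) obtain exact alignment by sample splitting, with credit that is unbounded below. Liu, Liu, Si and Zheng (2026) impose limited liability on a single test with a fixed launch rule, and allow pay to depend on true long-run value. Bates, Jordan, Sklar and Soloff (2022) and Chugg, Ghosh and Ramdas (2026) characterize contracts that deter worthless proposals through e-values and e-processes. Our account has that property and also equates expected credit with true value at every impact.

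Closest in spirit is Chassang (2013), whose limited-liability contracts approximate linear ones over long horizons. Realized returns are observed in that model. Here impacts are never observed, alignment is exact, and we identify the sharp loss.

Several tools are borrowed. The account's score comes from Stein's (1981) identity, which Chen, Lei, Sudijono, Sun and Xie (2025) use to estimate the value of selection rules. Staking in proportion to a balance is due to Kelly (1956). Kapralov and Panigrahy (2011) find a related tradeoff between bounded losses and regret in online prediction. The weak incentives created by a given prior echo Holmström (1999), and the fat-tailed benchmark is that of Azevedo et al. (2020).

## 2 Model

We keep the two actors in Kessler (2026), but make the distribution of impacts arbitrary and hidden.

### 2.1 Environment

The product team chooses a *portfolio* $\mathcal P=(G_i,\tau_i)_{i\le N}$. Feature $i$ has true impact $\Delta_i$ and net impact $\theta_i=\Delta_i-c_X$, where $c_X$ is the complexity cost of a launch. The net impacts are independent draws from distributions $G_i$ with finite means. A point mass describes a team that knows its feature's impact.

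Tests run in sequence. Test $i$ has standard error $\tau_i$ and yields the standardized estimate

$$X_i=(\hat\Delta_i-c_X)/\tau_i,\qquad X_i\mid\theta_i\sim\mathcal N(\theta_i/\tau_i,1),$$

independently across tests. Both actors see $N$, the $\tau_i$ and the $X_i$. Only the team knows the $G_i$.

The owner first commits to a *mechanism*. It maps estimates and any messages from the team to launch indicators $I_i$ and a total credit $S\ge -B$. It may randomize. This covers sample splitting within a test, because $X_i$ is a sufficient statistic. A *strategy* specifies the team's messages as a function of the public history. Any strategy can be combined with any hidden distributions.

We write $\phi$ and $\Phi$ for the density and CDF of a standard normal variable $Z$, and $\bar\Phi=1-\Phi$.

### 2.2 Product Team's Problem

The team chooses a portfolio and a strategy to maximize $\Pi_P-\text{cost}(\mathcal P)$, where $\Pi_P=E[S]$. Running no tests yields zero. Costs and credit are measured in units of impact, and the owner does not know the cost function. The resource constraint in Kessler (2026) is the case in which cost is zero on a feasible set and infinite elsewhere.

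### 2.3 Experience Owner's Problem

The true value of the launches is $\Pi_E=E[\sum_i\theta_iI_i]$. The owner seeks to maximize the surplus $\Pi_E-\text{cost}(\mathcal P)$. No mechanism extracts more from a portfolio than its *first-best value*

$$W(\mathcal P)=\sum_i E\big[(E[\theta_i\mid X_i])^+\big].$$

A mechanism is *noise-proof* if $\Pi_P\le\Pi_E$ for every portfolio and strategy. It is *aligned* if equality always holds and each launch is decided before later estimates arrive.

If $B=0$, a noise-proof mechanism pays nothing when all impacts are zero. By absolute continuity, it then never pays anything. Zanolini and Le (2026) make a similar observation. We therefore take $B>0$.

## 3 Theoretical Results

All proofs appear in the Appendix. We begin with posterior-mean scoring when the prior does not respond to the team's choice.

By the *normal model* we mean the following case of Kessler (2026). Impacts are $\mathcal N(0,\sigma^2)$, $c_X=0$, and $\tau^2=N^\zeta$ with $0<\zeta<2$. The team faces the constraint $\gamma N+R_\sigma(\sigma^2)\le\bar R$. Here $R_\sigma$ is continuous and strictly increasing, with $R_\sigma(0)=0$ and $R_\sigma(\bar x)=\bar R$.

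**Proposition 1 (A given prior rewards noise):** In the normal model, suppose that features with positive estimates launch. Each is credited with its posterior mean under a prior variance $\bar\sigma^2\in(0,\bar x]$ that the team takes as given. At $\sigma^2=\bar\sigma^2$, the marginal credit from ambition is a fraction $\sigma^2/(\sigma^2+2\tau^2)$ of its marginal true value. As $\gamma\to0$, the team's optimal $\sigma^2$ and its share of the largest feasible first-best value both tend to zero, uniformly in $\bar\sigma^2$.

The uniformity means that the collapse occurs even if the prior is correct in equilibrium. We therefore turn to a mechanism that uses no prior.

A *launch rule* is a locally absolutely continuous function $p:\mathbb R\to[0,1]$. Its *score* is

$$s_p(x)=x\,p(x)-p'(x).$$

The **credit account** opens with balance $M_0=B$ and works as follows.

1. Before test $i$, the team picks any launch rule $p_i$ with $\tau_is_{p_i}\ge-M_{i-1}$ almost everywhere.
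2. The feature launches with probability $p_i(X_i)$.
3. The balance becomes $M_i=M_{i-1}+\tau_is_{p_i}(X_i)$.

The team's total credit is $S=M_N-B$.

One example is the *flat-fee rule* $p=\min\{1,d\,\Phi/\phi\}$. Above a cutoff, it launches the feature and credits the raw net estimate. Below the cutoff, it launches with some probability and charges the fee $\tau d$.

**Proposition 2 (Every aligned mechanism reduces to the account):** The credit account is aligned. Conversely, for every aligned mechanism and every strategy, some strategy in the account yields the same $\Pi_P$ and $\Pi_E$ under all hidden distributions.

Let $A(\mathcal P)$ be the supremum of $\Pi_E$ over strategies in the account. In an aligned mechanism the team's payoff equals the surplus, and the account gives the team the most options. It is therefore optimal among aligned mechanisms for every cost function at once. Its surplus is $\sup_{\mathcal P}\{A(\mathcal P)-\text{cost}(\mathcal P)\}$.

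It remains to compare $A$ with $W$. Define

$$T=\Big(\sum_i\tau_i^2\Big)^{1/2},\qquad L=\log(e+T/B),\qquad \Gamma=\sup_{t\in\mathbb R}\frac{\bar\Phi(t)}{\operatorname{Var}(Z\mid Z>t)}.$$

Numerically, $\Gamma\approx1.426$, attained near $t=-0.38$.

**Proposition 3 (The price of alignment):** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $B>0$ and every portfolio,

$$W(\mathcal P)-A(\mathcal P)\le(1+\varepsilon)\,T\sqrt{2\Gamma L}+C_\varepsilon\big(T+L\max_i\tau_i\big).$$

The bound does not depend on the $G_i$. They may be skewed, have infinite variance, and differ from test to test. The benchmark is an owner who knows all of them. The surplus under the account falls short of the first best by at most this bound, evaluated at a first-best portfolio.

The strategy in the proof has two modes. With a small balance, the team scales its launch probabilities down and builds the balance up, while still launching features with very large estimates. With a large balance, it follows the Bayes rule outside a narrow band.

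**Proposition 4 (The price is exact):** Consider $N$ tests with common $\tau$ and $G$, and let $L\to\infty$ with $L/N\to0$.

(a) $\sup_G\,(W-A)=(1+o(1))\,\tau\sqrt{2\Gamma NL}$.

(b) For every $\varepsilon>0$, there are distributions with $W\ge(1-\varepsilon)\tau\sqrt{2NL}$ on which $\Pi_P\le o(W)$ for every noise-proof mechanism and strategy. The same holds for mean-zero normal distributions, with $\tau\sqrt{2NL/\pi}$ in place of $\tau\sqrt{2NL}$.

For fixed $\tau$ and $B$, the loss in (a) is $(\sqrt\Gamma+o(1))\,\tau\sqrt{N\log N}$, with $\sqrt\Gamma\approx1.194$. It is approached by portfolios of small improvements mixed with occasional disasters.

Part (b) allows arbitrary messages and launches that wait for all the data. If the portfolio in (b) costs slightly more than the credit it can earn, the team declines it and almost all of $W$ is lost. Thus no noise-proof mechanism lowers the worst-case constant from $1.194$ to below one.

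## 4 Application: Vanishing Testing Costs

We now return to the limit in which tests become cheap, numerous and noisy. Azevedo et al. (2020) show that spreading traffic this thinly is efficient when impacts have a tail index below three. The owner then wants many noisy tests, and these are the tests for which noise is hardest to separate from value.

**Proposition 5 (What survives free testing):** Fix $B>0$.

(a) In the normal model with $\zeta<1/2$, the account's share of the largest feasible first-best value tends to one as $\gamma\to0$. If $\zeta\ge1/2$, every noise-proof mechanism credits a vanishing share.

(b) Suppose that $\tau^2$ is proportional to $N$. Let all net impacts have a fixed distribution with negative mean and $\Pr(\theta>y)\sim ky^{-\alpha}$ as $y\to\infty$, where $k>0$. Then, as $N\to\infty$,

$$\frac AW\longrightarrow\begin{cases}2^{-(\alpha-1)/2},&1<\alpha<2,\\[2pt] \big((\alpha-1)/3\big)^{(\alpha-1)/2},&2<\alpha<3.\end{cases}$$

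For $2<\alpha<3$, no noise-proof mechanism credits a larger limiting share.

When $\zeta<1/2$, the account recovers the full value in a setting where a given prior recovers none. In (b), the share is at least $e^{-3/(2e)}>0.57$, and it is about $0.90$ at $\alpha=1.3$.

The shares reflect three launch cutoffs. An informed owner launches when $X$ exceeds about $\sqrt{(\alpha-1)\log N}$. If $\alpha<2$, clear wins arrive often enough to fund the account, and the team can afford the cutoff $\sqrt{2(\alpha-1)\log N}$. If $\alpha>2$, the team usually sees no clear win. It must rely on its opening balance, which supports only $\sqrt{3\log N}$.

## 5 Limitations

Our team is risk neutral, knows its own impact distributions, and cannot stop a test early. Standard errors are known, launches can be randomized, and credit is settled at the end. The owner has no evidence beyond the tests, such as a later holdout of all launched features.

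The floor matters because credit is on the same scale as impact and cost. If the team faces only a budget constraint and credit can be rescaled freely, the owner can in effect raise $B$.

Several questions remain. We have not optimized $C_\varepsilon$, so the sharp constant describes large testing programs. That constant, and the share for $\alpha<2$, are exact for aligned mechanisms. Noise-proof mechanisms that are not aligned may do somewhat better. We do not treat $\alpha=2$.

## A Appendix: Proof of Claims

Let $\lambda(t)=\phi(t)/\bar\Phi(t)$ and $v(t)=1+t\lambda(t)-\lambda(t)^2$. These are the mean and variance of $Z$ given $Z>t$. We use the standard facts that $\lambda$ is increasing, $t<\lambda(t)\le t^++1$, $0<v<1$, $v(-\infty)=1$, and $t^2v(t)\to1$ as $t\to\infty$. They imply $1\le\Gamma<\infty$.

For one test, write $u=\theta/\tau$ and

$$\Lambda(x)=E\,e^{ux-u^2/2},\qquad f=\Lambda\phi,\qquad g=\Lambda'\phi.$$

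Then $f$ is the density of $X$ and $g(x)=E[u\,\phi(x-u)]$. A launch rule $p$ has true value $\tau\int pg$. The first-best value of the test is $\tau\int g^+$.

**Lemma 1 (Stein's identity):** Let $p$ be bounded and locally absolutely continuous, with $s_p$ bounded below. Let $H\ge0$ be locally absolutely continuous. Suppose that $H\phi$ and $H'\phi$ are integrable and that $H\phi$ vanishes at $\pm\infty$. Then

$$\int s_pH\phi=\int pH'\phi,\qquad \int_z^\infty s_p\phi=p(z)\phi(z).$$

In particular, $E\,s_p(X)=\int pg$.

*Proof:* Since $s_p\phi=-(p\phi)'$, we may integrate by parts on a bounded interval. The lower bound on $s_p$ lets us pass to the limit by monotone convergence. $\square$

**Lemma 2 (Shape of the value density):** The following hold for any distribution of $u$, and also for any measure of mass at most one.

(i) $g^+/\phi$ is nondecreasing.

(ii) $g\le\phi$ on $(-\infty,0]$, $g\ge-\phi$ on $[0,\infty)$, and $|g'(x)|\le1+|x|$.

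(iii) If $t$ minimizes $\Lambda$ on an interval containing zero, then $f(x)\le\phi(x)+x^+g^+(x)$ for $x\ge t$.

*Proof:* The function $\Lambda$ is convex, which gives (i). The first two claims in (ii) follow from $|u|e^{-u^2/2}\le1$. The third follows from $g'(x)=E[u(u-x)\phi(u-x)]$ and $|u|\le|u-x|+|x|$.

For (iii), note that $\Lambda(t)\le\Lambda(0)\le1$. Convexity gives $\Lambda\le1$ between $t$ and zero, and $\Lambda(x)\le1+x\Lambda'(x)$ for $x\ge0$. $\square$

**Lemma 3 (Interpolation):** Let $f,f_0$ be positive densities and $\beta>0$. Suppose that $\Omega=\int f^{1+\beta}f_0^{-\beta}$ is finite, and set $\tilde f=f^{1+\beta}f_0^{-\beta}/\Omega$. For any nonnegative function $Y$ of $N$ independent, identically distributed observations,

$$(E_fY)^{1+\beta}\le\Omega^N\,(E_{f_0}Y)^\beta\,E_{\tilde f}Y.$$

*Proof:* Write $f=(\Omega\tilde f)^{1/(1+\beta)}f_0^{\beta/(1+\beta)}$ and apply Hölder's inequality to the product densities. $\square$

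### Proposition 1 (A given prior rewards noise)

*Proof:* The two objectives are

$$\Pi_P=N\phi(0)\frac{\bar\sigma^2\sqrt{\sigma^2+\tau^2}}{\bar\sigma^2+\tau^2},\qquad \Pi_E=N\phi(0)\frac{\sigma^2}{\sqrt{\sigma^2+\tau^2}}.$$

Differentiating in $\sigma^2$ gives the stated ratio.

The quotient $\Pi_P/(\phi(0)\bar\sigma^2N^{1-\zeta/2})$ is bounded and tends to one as $N\to\infty$, uniformly in $\sigma^2,\bar\sigma^2\le\bar x$. Hence every optimum has $\gamma N\to\bar R$, and the constraint forces $\sigma^2\to0$. True value is then $o(\gamma^{-(1-\zeta/2)})$. Splitting the budget evenly instead yields a value of order $\gamma^{-(1-\zeta/2)}$. $\square$

### Proposition 2 (Every aligned mechanism reduces to the account)

*Proof:* By Lemma 1, each change in the balance has the same conditional mean as $\theta_iI_i$, given the past. So the account is aligned.

Conversely, fix an aligned mechanism, a strategy and the $\tau_i$. Let $p_i(X_1,\dots,X_i)$ and $\bar S(X_1,\dots,X_N)$ be the conditional means of $I_i$ and $S$ given the estimates. Neither depends on the hidden distributions. Let $E_\theta$ denote expectation under fixed impacts, and put

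$$M_i=B+E_0[\bar S\mid X_1,\dots,X_i]\ge0,\qquad y_i=(M_i-M_{i-1})/\tau_i.$$

Alignment at $(\theta_1,\dots,\theta_i,0,\dots,0)$ gives $E_\theta M_i=B+\sum_{j\le i}\theta_jE_\theta p_j$. Thus $M_0=B$ and $E_\theta y_i=u_iE_\theta p_i$.

Holding earlier estimates fixed, define $\tilde p_i(x)=\phi(x)^{-1}\int_x^\infty y_i\phi$. This function is locally absolutely continuous and has score $y_i$. We have $\int y_i\phi=0$, and $y_i$ is integrable under every $\theta$. Fubini's theorem therefore gives $E_\theta y_i=u_iE_\theta\tilde p_i$.

So $E_\theta(\tilde p_i-p_i)=0$ whenever $u_i\ne0$. Completeness of the normal family implies $\tilde p_i=p_i$ almost everywhere. The $\tilde p_i$ are thus launch rules for almost every history, and they are allowed because $M_i\ge0$. They reproduce both payoffs. $\square$

### Proposition 3 (The price of alignment)

*Proof:* Fix $\eta\in(0,1)$. Choose $t_0\ge1$ with $\int_{t_0}^\infty16(3x+2)^2\phi\le1$, and let $K=\max\{4,\,2/\inf_{t\le t_0}v(t)\}$. For $\rho>0$, let $m^*=C_0\rho$, where $C_0\ge1$ is an absolute constant chosen in Step 3. Define a potential $F$ on $(0,\infty)$ by

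$$F'(m)=\max\Big\{\rho/m,\ 1+(K-1)e^{-(m-m^*)^+/m^*}\Big\}.$$

We claim that there is $r_0(\eta)$ with the following property. If $\rho/\tau\ge r_0$, then for every distribution and every balance $m>0$, some launch rule keeps the balance positive and satisfies

$$E\big[F(m+\tau s_p(X))-F(m)\big]\ge\tau\int g^+-(1+\eta)^4\,\frac{\Gamma\tau^2}{2\rho}.\tag{1}$$

Steps 1–3 prove (1). We rescale so that $\tau=1$ and take $\rho$ large. Let $a=\log\rho$, and call $F(m+s_p(x))-F(m)$ the *gain*. All $o(\cdot)$ terms are uniform in the distribution and in $m$. Note that $\bar\Phi(a/4)$ vanishes faster than any power of $1/\rho$.

**Step 1: Removing large impacts.** Each rule below has gain at least $-C\rho$ everywhere and at least $x$ for $x\ge a/2$. For fixed $u>a$, the expected gain is then at least

$$u-(a/2+C\rho)\bar\Phi(a/2)=u-o(1/\rho).$$

These impacts add at most $E[u;u>a]$ to the first-best value. It therefore suffices to prove (1), with $(1+\eta)^3$ in place of $(1+\eta)^4$ and up to $o(1/\rho)$, for the restriction of the distribution to $u\le a$. From now on $E$, $\Lambda$, $f$ and $g$ refer to this restriction.

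Let $t$ minimize $\Lambda$ on $[-a/4,a/4]$, and set $V=\int_t^\infty g^+$. By convexity and Lemma 2(ii), both $\int_{-\infty}^tg^+$ and $\int_t^\infty g^-$ are at most $\bar\Phi(a/4)$. Hence $\int g^+\le V+o(1/\rho)$. Also, for any $q$ as in Lemma 1 that takes values in $[0,K]$ and vanishes below $t$,

$$E\,s_q(X)\ge\int_t^\infty qg^+-o(1/\rho).\tag{2}$$

Since $u\le a$, we also have $E[X;X>2a]=o(1/\rho)$.

**Step 2: Small balances, $m\le m^*$.** We first construct $q$, vanishing below $t$ and with values in $[0,K]$, whose score $y=s_q$ satisfies

$$\int_t^\infty qg^+\ge(1+\eta)V,\qquad\int y^2\phi\le(1+\eta)^2\Gamma,\tag{3}$$

as well as $|y(x)|\le C(1+|x|)$ everywhere and $y(x)\ge(1+\eta/2)x$ for $x\ge a/2$.

If $t\le t_0$, take

$$q(x)=\frac{1+\eta}{v(t)}\Big(1-\frac{\lambda(t)}{\lambda(x)}\Big)^+,\qquad\text{so that}\qquad y(x)=\frac{1+\eta}{v(t)}\,(x-\lambda(t))\,1\{x>t\}.$$

Direct integration gives $E[q(Z)\mid Z>t]=1+\eta$. Both $q$ and $g^+/\phi$ are nondecreasing, so Chebyshev's association inequality gives the first part of (3). The second holds because $\int y^2\phi=(1+\eta)^2\bar\Phi(t)/v(t)$.

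If $t>t_0$, take $q(x)=4\min\{1,2\lambda(t)(x-t)^+\}$. The interval on which $q$ rises has normal probability at most $\bar\Phi(t)/2$. By Lemma 2(i) it carries at most half of $V$, so $\int qg^+\ge2V$. Also $|y(x)|\le4(3x+2)$ for $x>t$, so $\int y^2\phi\le1$. The pointwise bounds on $y$ hold in both cases for large $\rho$.

Now put $\psi=1/F'(m)$, so that $\psi\le\min\{1/K,m/\rho\}$. The team uses

$$p(x)=\min\big\{1,\ \psi\,q(x)\,e^{(x-2a)^+/\rho}\big\}.$$

The function $1/F'$ is Lipschitz with constant $1/\rho$. Integrating this bound gives

$$F(m+s)-F(m)\ge\rho\log\big(1+s/(\rho\psi)\big)\qquad\text{for }s>-\rho\psi.\tag{4}$$

For $x\le2a$ we have $s_p=\psi y$ and $|y|\le Ca$. So the balance stays positive, and by (4) the gain is at least $y-(1+\eta)y^2/(2\rho)$.

Next take $x\ge a/2$. Where $p=1$, the score is $x$ almost everywhere, and the gain is at least $x$ because $F'\ge1$. Where $p<1$,

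$$s_p(x)\ge\psi\,e^{(x-2a)/\rho}\big((1+\eta/2)x-K/\rho\big)\ge\psi\,x\,e^{x/\rho}.$$

Since $1+we^w\ge e^w$ for all $w$, (4) again gives a gain of at least $x$.

Finally, Lemma 2(iii) gives $E[y^2;X\le2a]\le\int y^2\phi+Ca^3V$. By (2) and (3), the expected gain is at least

$$(1+\eta)V-\frac{1+\eta}{2\rho}\big((1+\eta)^2\Gamma+Ca^3V\big)-o(1/\rho)\ \ge\ V-(1+\eta)^3\frac{\Gamma}{2\rho}-o(1/\rho).$$

**Step 3: Large balances, $m>m^*$.** Let $\delta=1/(4K)$ and $\ell(h)=\int_t^{t+h}g^+$. We have $g(t)\le0$ unless $t=-a/4$. So Lemma 2(ii) gives $\ell(h)\le\phi(a/4)+ah^2$ for $h\le1$. In particular, $\ell(\rho^{-2/3})<\delta/\rho$.

Let $h$ be the largest number in $[\rho^{-2/3},1]$ with $\ell(h)\le\delta/\rho$. The team uses $p(x)=\min\{1,(x-t)^+/h\}$. Its score $y$ is at least $-\rho/2$ and equals $x$ for $x\ge a/2$. So the balance stays above $\rho/2$, and the conditions in Step 1 hold. By (2), $Ey\ge V-\delta/\rho-o(1/\rho)$.

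Write $\nu=\Phi(t+h)-\Phi(t)$. Since $y^2\le2x^2+2h^{-2}1\{t<x<t+h\}$ and $y$ vanishes below $t$, Lemma 2(iii) gives

$$E[y^2;X\le2a]\le2+16a^3V+2a\,\ell(h)/h^2+2\nu/h^2.$$

By Lemma 2(i), $\ell(h)\le V\nu/\bar\Phi(t)\le Vh\lambda(t+1)\le ahV$. So the second and third terms are each at most $\rho V$. If $h=1$, the last term is at most two. Otherwise $\ell(h)=\delta/\rho$, and

$$\frac{\nu}{h^2}=\frac{\rho\,\ell(h)}{\delta}\cdot\frac{\nu}{h^2}\le\frac{\rho V}{\delta}\cdot\frac{\phi(t^+)^2}{\bar\Phi(t)}.$$

The last factor is bounded in $t$. Thus $E[y^2;X\le2a]\le C_1(1+\rho V)$ for an absolute constant $C_1\ge1$. Set $C_0=4KC_1$.

Let $\omega=F'(m)-1\le K-1$. For $w\ge-\rho/2$ we have $F'(m+w)\le1+\omega e^{-w/m^*}$, with equality for $w\ge0$. So the gain is at least

$$y+\omega m^*(1-e^{-y/m^*})\ge(1+\omega)y-\omega y^2/m^*.$$

We use this bound for $x\le2a$ and the nonnegativity of the gain elsewhere. The expected gain is at least

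$$(1+\omega)\Big(V-\frac\delta\rho\Big)-\frac{\omega(1+\rho V)}{4K\rho}-o(1/\rho)\ \ge\ V-\frac1{2\rho}-o(1/\rho).$$

Since $\Gamma\ge1$, this completes the proof of (1).

**Step 4: Summing over tests.** Because $F'\ge1$, for every $m>0$,

$$F(m)-F(B)\le m-B+\int_B^\infty(F'-1)\le m-B+\rho\log^+(\rho/B)+2KC_0\rho.$$

Sum (1) over tests and use $E[M_N]-B=\Pi_E$. For any $\rho\ge r_0\max_i\tau_i$,

$$W-A\le(1+\eta)^4\frac{\Gamma T^2}{2\rho}+\rho\log^+(\rho/B)+2KC_0\rho.$$

Take $\rho=T\sqrt{\Gamma/(2L)}+r_0\max_i\tau_i$. Then $\log^+(\rho/B)\le L+C_\eta$, and the claim follows for small $\eta$. $\square$

### Proposition 4 (The price is exact)

*Proof:* Rescale so that $\tau=1$. The upper bound in (a) follows from Proposition 3.

For the lower bound, fix $t$, a large $D$ and a small $\beta>0$. Let $c=e^{Dt+D^2/2}/D$. For small $\epsilon$, let $\theta=-D$ with probability $c\epsilon$ and $\theta=\epsilon$ otherwise. Then

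$$\Lambda(x)=(1-c\epsilon)e^{\epsilon x-\epsilon^2/2}+\epsilon e^{-D(x-t)}/D=1+\epsilon(\xi(x)-c)+O(\epsilon^2e^{|x|}),$$

where $\xi(x)=x+e^{-D(x-t)}/D$. By dominated convergence, $W\sim N\epsilon J$ as $\epsilon\to0$, where $J=\int_t^\infty(1-e^{-D(x-t)})\phi$.

Let $\xi_0=\max\{\xi,\lambda(t)\}$ below $t$ and $\xi_0=\lambda(t)$ from $t$ onward. For large $D$, this function is positive, nonincreasing and locally Lipschitz. Let $f_0$ be the density proportional to $(1+\epsilon\xi_0)\phi$.

The ratio $(f/f_0-1)/\epsilon$ is bounded by $Ce^{D|x|}$ in absolute value. It converges to $\xi-\xi_0$ minus its normal mean. With $\Sigma=\operatorname{Var}(\xi(Z)-\xi_0(Z))$, dominated convergence gives

$$\Omega=1+\tfrac12\beta(1+\beta)\,\epsilon^2(\Sigma+o(1)).\tag{5}$$

Fix any strategy in the account and apply Lemma 3 to $Y=M_N$. Since $f_0/\phi$ is nonincreasing, Lemma 1 shows that every score has nonpositive conditional mean under $f_0$. Since $|(\tilde f/\phi)'|\le C\epsilon e^{C|x|}$, every score has conditional mean at most $C\epsilon$ under $\tilde f$. Hence

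$$E_{f_0}Y\le B,\qquad E_{\tilde f}Y\le B+CN\epsilon.\tag{6}$$

Choose $\epsilon$ so that $N\epsilon^2\Sigma=2(1-2\beta)L$. Then $\epsilon\to0$, and eventually $\Omega^N\le e^{\beta(1-\beta)L}$ and $B\le2\sqrt Ne^{-L}\le N\epsilon\,e^{-L}$. Lemma 3 gives

$$(E_fY)^{1+\beta}\le C(N\epsilon)^{1+\beta}e^{-\beta^2L}.$$

Thus $A=o(W)$, while $W\sim\sqrt{2(1-2\beta)NL\,J^2/\Sigma}$.

As $D\to\infty$, $J\to\bar\Phi(t)$. Also $\xi-\xi_0\to(x-\lambda(t))1\{x>t\}$ almost everywhere, dominated by $C(1+|x|)$. So $\Sigma\to\bar\Phi(t)v(t)$ and $J^2/\Sigma\to\bar\Phi(t)/v(t)$. Letting $\beta\to0$ and optimizing over $t$ proves (a).

For (b), fix a noise-proof mechanism and a strategy. Let $Y$ be the conditional mean of $S+B$ given the estimates, and take $f_0=\phi$. Consider two cases.

- If $\theta\equiv\epsilon$, then $\tilde f$ is the density of $\mathcal N((1+\beta)\epsilon,1)$, and $J=\Sigma=1$.
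- If $\theta\sim\mathcal N(0,\epsilon/(1-\epsilon))$, then $\tilde f$ is the density of $\mathcal N(0,1/(1-(1+\beta)\epsilon))$, with $J=\phi(0)$ and $\Sigma=1/2$.

In both cases $W\sim N\epsilon J$ and (5) holds. Moreover, $f_0$ and $\tilde f$ arise from actual portfolios, with first-best values zero and $O(N\epsilon)$. Noise-proofness therefore gives (6), and the rest of the argument is unchanged. $\square$

### Proposition 5 (What survives free testing)

*Proof of (a):* Let $\bar N=\bar R/\gamma$. The largest feasible first-best value has order $\bar N^{1-\zeta/2}$. Proposition 3 bounds the loss by $O(\bar N^{(1+\zeta)/2}\sqrt{\log\bar N})$, which is of smaller order when $\zeta<1/2$.

If $\zeta\ge1/2$, use the normal case of the preceding proof with $\beta=1$ and $\epsilon=\sigma^2/(\sigma^2+\tau^2)=O(N^{-1/2})$. For large $N$, $\Omega^N$ is bounded, so Lemma 3 gives $(\Pi_P+B)^2=O(\bar N^{1-\zeta/2})$. For bounded $N$, $\Pi_P\le W$ is bounded. $\square$

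*Proof of (b):* Choose units so that $\tau^2=N$. For $b>0$, let

$$z_b=\sqrt{b\log N},\qquad Q_b=N\,E[\theta;\theta>\tau z_b]\sim\frac{k\alpha}{\alpha-1}\,N(\tau z_b)^{1-\alpha}.$$

Then $\bar\Phi(z_b)=\tau^{-b+o(1)}$, $Q_b=\tau^{3-\alpha+o(1)}$, and $Q_b/Q_{b'}\to(b'/b)^{(\alpha-1)/2}$. We show that $W\sim Q_{\alpha-1}$, that $A\sim Q_{2\alpha-2}$ if $\alpha<2$, and that $A\sim Q_3$ if $\alpha>2$.

**Step 1: The first best.** This calculation parallels Azevedo et al. (2020). The cutoff $z$ has value $w(z)=E[\theta\,\Phi(\theta/\tau-z)]=\tau\int_z^\infty g$ per test. Uniformly for $z=z_b$ with $b$ in a compact subset of $(0,\infty)$,

$$w(z)=(E\theta+o(1))\,\bar\Phi(z)+(1+o(1))\,Q_b/N.\tag{7}$$

To see this, split $E[\theta(\Phi(\theta/\tau-z)-\Phi(-z))]$ into three ranges.

- The range $\theta\le\tau/z$ contributes $o(\bar\Phi(z))$, by dominated convergence.
- The range $\tau/z<\theta\le(1-\epsilon)\tau z$ contributes at most $\bar\Phi(\epsilon z)E[\theta;\theta>\tau/z]=o(Q_b/N)$.
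- The remainder lies between $(1-o(1))E[\theta;\theta>(1+\epsilon)\tau z]$ and $E[\theta;\theta>(1-\epsilon)\tau z]$.

Letting $\epsilon\to0$ gives (7).

Since $\Lambda$ is convex, $w$ rises up to the Bayes cutoff $t$ and then falls to zero. By (7), $w(z_b)<0$ for $b<\alpha-1$. For $b>\alpha-1$, $Nw(z_b)\sim Q_b$, whose leading constant strictly decreases in $b$. Hence $t=z_{\alpha-1+o(1)}$ and $W\sim Q_{\alpha-1}$.

**Step 2: Attaining $Q_3$.** The flat-fee rule with $d=B/(N\tau)$ is affordable on every test. Its cutoff $z$ solves $\phi(z)=d\,\Phi(z)$, so $z=z_{3+o(1)}$. Since $xf=g-f'$, we have $E[X;X>z]\ge\int_z^\infty g$. Thus $A\ge Nw(z)-B\sim Q_3$.

**Step 3: Attaining $Q_{2\alpha-2}$ when $\alpha<2$.** Fix $b\in(2\alpha-2,\alpha)$ and $\epsilon>0$. Use the rule of Step 2 on the first $\lceil\epsilon N\rceil$ tests. The number of estimates above its cutoff is binomial with mean at least $\tau^{2-\alpha-o(1)}$, and each earns at least $\tau$. So with probability tending to one, the balance is then at least $\tau^{3-\alpha-o(1)}$.

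On later tests, use $p(x)=\min\{1,(x-z_b)^+\}$ while the balance is at least $\tau$, and $p=0$ otherwise. The score $y$ of this rule is at least $-1$. Because $z_b>t$, we have $\tau Ey\ge w(z_b+1)\sim Q_b/N$.

Let $\tilde y=\min\{y,Dz_b\}$. For a large constant $D$,

$$E(y-\tilde y)\le E(\theta/\tau-Dz_b/2)^++E(Z-Dz_b/2)^+\le Ey,$$

so $E\tilde y\ge0$. Also,

$$E\tilde y^2\le D^2z_b^2\big(\bar\Phi(z_b-1/z_b)+\Pr(\theta>\tau/z_b)\big)=\tau^{-b+o(1)}.$$

By Kolmogorov's maximal inequality, with probability tending to one the balance never falls more than $\tau^{2-b/2+o(1)}$ below its level at the start of this phase. Since $2-b/2<3-\alpha$, the rule then remains in use throughout. Hence $A\ge(1-\epsilon-o(1))Q_b$. Let $\epsilon\to0$ and $b\downarrow2\alpha-2$.

**Step 4: The upper bound when $\alpha<2$.** Fix $b\in(\alpha-1,2\alpha-2)$, $\eta>0$ and any strategy in the account. Call a test *lenient* if its rule has $p(z)\ge\eta$ for some $z\in[1,z_b]$. Given the past, every test has value at most $W/N$. A test that is not lenient has value at most $w(z_b)+\eta W/N$, because $1<t<z_b$.

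Let $\rho=\tau^{3-\alpha+\delta}$ with $0<\delta<2\alpha-2-b$. By optional stopping, the balance ever exceeds $\rho$ with probability at most $(B+W)/\rho\to0$. Tests after that time contribute $o(W)$.

For earlier tests, use the potential $U(m)=\rho\log(1+m/\rho)$. With $\chi(x)=x-\log(1+x)\ge0$,

$$U(m+s)-U(m)=U'(m)\,s-\rho\,\chi\big(s/(\rho+m)\big).$$

At $s=\tau s_p(X)$, the first term has conditional mean at most $W/N$.

On a lenient test, Lemma 1 gives $E[\tau s_p(Z)\mid Z>z]=\tau p(z)\lambda(z)\ge\tau\eta$. On $[0,\infty)$ we have $f/\phi\ge e^{-1/2}\Pr(0\le\theta\le\tau)\ge c>0$. Since $\chi$ is convex and $m\le\rho$, Jensen's inequality shows that the subtracted term has conditional mean at least

$$c\rho\,\bar\Phi(z_b)\,\chi\big(\tau\eta/(2\rho)\big)\ge c'\eta^2\tau^2\bar\Phi(z_b)/\rho.$$

Now sum over tests, using $U\ge0$ and $U(B)\le B$. The expected number of lenient tests before the balance exceeds $\rho$ is at most

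$$\frac{(B+W)\rho}{c'\eta^2\tau^2\bar\Phi(z_b)}=\tau^{4-2\alpha+b+\delta+o(1)}=o(N).$$

Therefore $A\le Q_b+(\eta+o(1))W$. Let $\eta\to0$ and $b\uparrow2\alpha-2$.

**Step 5: The upper bound when $\alpha>2$.** Fix any noise-proof mechanism and strategy, and let $Y\ge0$ be the conditional mean of $S+B$ given the estimates. Fix $2<b<b'<3$ and a small $\delta>0$. Call an impact *large* if it exceeds $\tau^{1-\delta}$. This has probability $\epsilon_N=\tau^{-\alpha(1-\delta)+o(1)}$. Let $G_0$ be the distribution of an impact given that it is not large.

By dominated convergence, $E_{G_0}[\theta e^{\theta x/\tau-\theta^2/(2\tau^2)}]\to E\theta<0$ at $x=\tau^{\delta/2}$. So the Bayes cutoff for $G_0$ exceeds $\tau^{\delta/2}$. The first-best value of $N$ tests from $G_0$ is then at most $N\tau\bar\Phi(\tau^{\delta/2}-1)\le1$.

Suppose that the tests in a set $\mathcal J$ have fixed positive impacts and the rest are drawn from $G_0$. Noise-proofness gives

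$$E[Y]\le B+1+\sum_{j\in\mathcal J}\theta_j.\tag{8}$$

Under the actual distribution, condition on the positions and values of the large impacts. The constant in (8) contributes $O(1)$. Configurations with two or more large impacts contribute at most a further

$$N\,E[\theta;\theta>\tau^{1-\delta}]\cdot N\epsilon_N=\tau^{3-\alpha-(\alpha-2)+\delta(2\alpha-1)+o(1)},$$

which is $o(Q_b)$ for small $\delta$. Configurations with a single large impact above $\tau z_b$ contribute at most $Q_b$.

It remains to treat a single large impact with $u=\theta/\tau\le z_b$. Let $E^\circ$ denote expectation when all impacts come from $G_0$. Let $f_0$ be the corresponding density of $X$, and put $\ell_u(x)=\phi(x-u)/f_0(x)$. The remaining contribution is at most

$$\epsilon_N\sup_{0<u\le z_b}\sum_iE^\circ[Y\ell_u(X_i)].\tag{9}$$

Set $z=z_{b'}$. For $x>z$ we have $\ell_u(x)\le e^{-(z-u)^2/2}\ell_z(x)$. By (8), estimates above $z$ contribute at most $N\tau^{-(\sqrt{b'}-\sqrt b)^2}(B+1+\tau z)$ to the sum.

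Since $G_0$ has mass bounded away from zero on each of $[-\tau,0]$ and $[0,\tau]$, we have $f_0\ge c\phi$. So for $x\le z$, $\ell_u(x)\le H$, where $H=\tau^{b'}/c$. Let $\Xi=\sum_i\ell_u(X_i)1\{X_i\le z\}$. Then $\Xi^2\le H\Xi+\sum_{i\ne j}\ell_u(X_i)\ell_u(X_j)$, which implies

$$\Xi\le H+H^{-1}\sum_{i\ne j}\ell_u(X_i)\ell_u(X_j).$$

Applying (8) with zero and with two fixed impacts gives

$$E^\circ[Y\Xi]\le H(B+1)+N^2(B+1+2\tau z)/H=\tau^{b'+o(1)}+\tau^{5-b'+o(1)}.$$

Because $2<b<b'<3$, the sum in (9) is at most $\tau^{3-c''}$ for some $c''>0$ that does not depend on $\delta$. For small $\delta$, (9) is therefore $o(Q_b)$.

It follows that $\Pi_P\le(1+o(1))Q_b$. Letting $b\uparrow3$ proves the bound for every noise-proof mechanism, and in particular for the account. $\square$
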